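**Research Article**

Claude

*Autonomous unpublished manuscript*

# Asymptotic Normality in Total Variation of a Kernel Conditional Quantile Estimator for Mixing Random Fields

For an identically distributed field $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$, observed at $n$ arbitrary sites, we study kernel estimates of a conditional quantile at a fixed point. We assume a locally continuous positive density, bounded pair densities of the covariates, an α-mixing rate $o(t^{-2N})$, and vanishing bandwidths with $nh_1^d\to\infty$. The local constant estimator is then asymptotically normal in total variation. So is the double-kernel estimator, provided that its level is slightly randomized, or that the field is β-mixing at the same rate and the covariate kernel is nonsingular. Under α-mixing alone, its law can be asymptotically singular. Rates are obtained under polynomial mixing and further regularity.

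## 1. Introduction

This paper concerns the distribution of kernel conditional quantile estimators computed from spatial data. Inference on these estimators rests on a normal approximation. We ask whether the approximation holds uniformly over all Borel sets, and not only over intervals.

Ould Abdi et al. [1, Theorem 4.1] proved convergence in distribution of the double-kernel estimator for stationary α-mixing fields on rectangles. Their conditions tie both bandwidths to a polynomial mixing rate. Related limit theorems are due to Hallin et al. [2] and Dabo-Niang and Thiam [3]. For kernel density and regression estimators, El Machkouri [4] and El Machkouri et al. [5] weakened such bandwidth conditions. In [4] they are minimal, and the mixing rate satisfies $\sum_t t^{2N-1}\varphi(t)<\infty$. Later quantitative work includes Wasserstein bounds for mixing fields [6] and approximation over convex sets for sieve quantile estimators of time series [7]. None of these results controls the total variation distance.

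For independent data, normal approximation of sample quantiles in total variation is classical; see Reiss [8]. Falk and Reiss [9] treat conditional curves through a Poisson approximation of the local sample. We know of no total variation limit theorem for conditional quantile estimators under mixing.

Under the conditions listed in the abstract, with bounded and compactly supported kernels, we obtain the following.

* The local constant estimator is asymptotically normal in total variation under α-mixing.
* So is the double-kernel estimator after its level is perturbed by a noise of order $1/(nh_1^d)$. No noise is needed under β-mixing if the covariate kernel is nonsingular (Section 3.1).
* Without the noise, the double-kernel estimator with uniform kernels can lie in a Lebesgue null set with probability tending to one, however fast the α-mixing.

For a mixing rate $t^{-\theta}$ with $\theta>2N$, and under the further conditions on densities and kernels in Theorem 4.2, the distance is $O((nh_1^d)^{-1/2}+h_2+h_1^{d(1-2N/\theta)})$.

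The difficulty is that a Borel function of the estimator can change completely when one observation is added. Its integral over the quantile level, however, changes very little. We therefore solve Stein's equation in the level variable, for a test function that depends on the sample.

Several ingredients are borrowed. Stein's method for mixing fields goes back to Bolthausen [10], and we order distant sites as in Dedecker [11] and [4]. We use zero biasing [12], an insertion identity in the spirit of Chen [13], and Rio's dyadic decomposition with random signs [14]. The use of approximate shift invariance to strengthen a limit theorem is familiar from local limit theory [15].

Section 2 defines the estimators and Section 3 lists the assumptions. The theorems are stated in Section 4 and applied to prediction in Section 5. The lemmas and the counterexample are proved in the Appendix.

## 2. Kernel Conditional Quantile Estimators

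Let each $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, have the law of $Z=(X,Y)$. The field is observed on an arbitrary set $\mathcal I_n$ of $n$ sites, over which sums of observations run. Write $f_X$ and $f_{X,Y}$ for the densities of $X$ and $Z$, and $F^x$ for the conditional distribution function of $Y$. Fix $x\in\mathbb R^d$ and $\alpha\in(0,1)$, and let $q$ satisfy $F^x(q)=\alpha$.

Let $K_1$ be a density, $K_2$ a distribution function, and $h_1>0$, $h_2\ge0$ bandwidths. Put $H(y)=K_2(y/h_2)$ if $h_2>0$, and $H=\mathbf 1_{[0,\infty)}$ if $h_2=0$. For $z=(x',y')$ define
$$L_y(z)=K_1\Big(\frac{x-x'}{h_1}\Big)\big(H(y-y')-\alpha\big),\qquad S(y)=\sum_iL_y(Z_i),$$
$$Q(u)=\inf\{y:S(y)\ge u\}\in[-\infty,\infty],\qquad \widehat q=Q(0).\tag{2.1}$$
For real $y$, we have $Q(u)\le y$ if and only if $S(y)\ge u$.

When $h_2>0$, $\widehat q$ is the double-kernel estimator [1, (2.2)]. When $h_2=0$, it is the local constant, or check-function, estimator [1, (2.5)]. With $K_i=K_1((x-X_i)/h_1)$, the variable $Q(u)$ is the same estimator at level $\alpha+u/\sum_iK_i$.

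The randomized estimator is
$$\widehat q^{\,*}=Q(U),\qquad U=K_1(U')(\alpha-U'').\tag{2.2}$$
Here $U'$ has density $K_1^2/\int K_1^2$ and $U''$ is uniform on $[0,1]$. They are independent of each other and of the data.

## 3. Assumptions

The letters $c,C$ denote positive constants, and $n$ is always large enough. We put $p=h_1^d$ and $\lambda=np$, and let $B$ be the closed ball with centre $x$ and radius $h_1$.

### 3.1. General Assumptions

**(A1)** The functions $f_X$ and $x'\mapsto F^{x'}(q)$ are continuous at $x$. The density $f_{X,Y}$ is continuous and positive near $(x,q)$.

**(A2)** $K_1$ vanishes outside the unit ball and $\kappa=\sup K_1<\infty$. The law $K_2$ is carried by $[-1,1]$.

**(A3)** $h_1\to0$, $h_2\to0$ and $nh_1^d\to\infty$.

Let $\nu$ be the image under $K_1$ of Lebesgue measure on $\{K_1>0\}$. We call $K_1$ *nonsingular* if $\nu$ has a nonzero absolutely continuous part. This holds if $K_1$ is $\mathcal C^1$ with nonzero gradient on some open set. The Epanechnikov, biweight and truncated Gaussian kernels are examples.

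Near $q$, the function $y\mapsto EL_y(Z)$ has derivative $p\bar f(y)$, where
$$\bar f(y)=\iint K_1(s)f_{X,Y}(x-h_1s,y-h_2t)\,ds\,dK_2(t)\longrightarrow f_{X,Y}(x,y)$$
uniformly. Since $EL_q(Z)=o(p)$, it has a unique zero $\bar q$, and $\bar q\to q$. Also $EL_{\bar q}(Z)^2\sim pV$, where $V=\alpha(1-\alpha)f_X(x)\int K_1^2$. We set
$$b=\big(nEL_{\bar q}(Z)^2\big)^{-1/2}\asymp\lambda^{-1/2},\qquad \sigma_n=\frac1{b\lambda\bar f(\bar q)}\sim\frac{(V/\lambda)^{1/2}}{f_{X,Y}(x,q)}.\tag{3.1}$$

### 3.2. Dependency Conditions

Only the dependence between one site and the distant sites is used. With $\alpha(\cdot,\cdot)$ the strong mixing coefficient, put
$$\varphi_n(t)=\max_{i\in\mathcal I_n}\alpha\big(\sigma(Z_i),\ \sigma(Z_j:j\in\mathcal I_n,\ \|j-i\|\ge t)\big).$$
Local dependence is measured by
$$\pi_n(r)=\max_{i\in\mathcal I_n}\sum_{j\in\mathcal I_n:\,0<\|j-i\|<r}P(X_i\in B,\ X_j\in B).$$
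We combine the two in
$$\varepsilon_n=\inf_{r\ge1}\Big\{r^Np+\frac1p\Big[\pi_n(r)+\sum_{j\in\mathbb Z^N,\,\|j\|\ge r}\varphi_n(\|j\|)+\varphi_n(r)\log\frac e{\varphi_n(r)}\Big]\Big\}.\tag{3.2}$$

**(A4)** $\varepsilon_n\to0$.

Suppose that the densities of $(X_i,X_j)$, $i\ne j$, are uniformly bounded near $(x,x)$. Then $\pi_n(r)\le Cr^Np^2$. In this case **(A4) holds whenever $\sup_n\varphi_n(t)=o(t^{-2N})$**, because the choice $r^N=\eta/p$ gives $\limsup\varepsilon_n\le C\eta$ for every $\eta>0$.

If instead $\varphi_n(t)\le Cn^{\tilde\beta}t^{-\theta}$ with $\tilde\beta\ge0$ and $\theta>2N$, the choice $r^\theta=n^{\tilde\beta}p^{-2}$ gives
$$\varepsilon_n\le C\big(n^{\tilde\beta N}p^{\theta-2N}\big)^{1/\theta}.\tag{3.3}$$

The next condition is needed only for rates.

**(A5)** $\varphi_n(t)\le Ct^{-\theta}$ with $\theta>2N$. For $i\ne j$, the densities of $(X_i,X_j)$ and $(Z_i,Z_j)$ are uniformly bounded near $(x,x)$ and $(x,q,x,q)$, respectively. Near $(x,q)$, the density $f_{X,Y}$ is uniformly Lipschitz in $y$.

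The *β-version* of (A4) or (A5) defines $\varphi_n$ with the larger coefficient $\beta(\cdot,\cdot)$. This is the total variation distance between the joint law and the product of the marginal laws.

## 4. Convergence Results

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Denote by $d_{TV}(T)$ and $d_K(T)$ the total variation and Kolmogorov distances from the law of $T$ to $\mathcal N(0,1)$. Put
$$T_n=(\widehat q-\bar q)/\sigma_n,\qquad T_n^*=(\widehat q^{\,*}-\bar q)/\sigma_n.$$

**Theorem 4.1.** *Assume (A1)–(A4).*

*(a) One has $d_K(T_n)\to0$ and $d_{TV}(T_n^*)\to0$.*

*(b) If $h_2=0$, then $d_{TV}(T_n)\to0$.*

*(c) If $K_1$ is nonsingular and the β-version of (A4) holds, then $d_{TV}(T_n)\to0$.*

**Theorem 4.2.** *Assume (A1)–(A3) and (A5). Then*
$$d_K(T_n)\le C\big((nh_1^d)^{-1/2}+h_2+h_1^{d(1-2N/\theta)}\big).\tag{4.1}$$
*The same bound holds for $d_{TV}(T_n)$ in each of the following cases:*

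*(i) $h_2=0$, and $K_1$ is bounded away from zero on $\{K_1>0\}$ and is either constant there or nonsingular;*

*(ii) $K_1$ is nonsingular and the β-version of (A5) holds.*

The restriction $h_2=0$ cannot be dropped from (b) or (i).

**Theorem 4.3.** *Let $\varphi$ be any positive nonincreasing function. There is a strictly stationary field of pairwise independent variables $Z_i$, uniform on $[0,1]^{d+1}$, with the following two properties.*

*First, for disjoint finite sets $E,E'$,*
$$\alpha\big(\sigma(Z_i:i\in E),\sigma(Z_i:i\in E')\big)\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).\tag{4.2}$$

*Second, let $x\in(0,1)^d$, let $K_1$ be uniform on the unit ball, and let $K_2$ be uniform on $[-1,1]$. If (A3) holds and $\lambda^{3/4}h_2\to\infty$, then $d_{TV}(T_n)\to1$.*

Theorems 4.1 and 4.2 follow from three lemmas, for which we need some notation. Fix $\delta>0$ so small that the local conditions of Section 3 hold for responses within $4\delta$ of $\bar q$, with $c\le f_{X,Y}\le C$ there. We may assume $h_2<\delta$. Let $J=(\bar q-\delta,\bar q+\delta]$. A *test function* is a Borel function $g$ that vanishes outside $J$ and satisfies $|g|\le1$. Put
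$$\Psi(u)=Eg(Q(u)),\qquad\rho_n=\lambda^{-1/2}+h_2+\varepsilon_n,$$
$$W=-bS(\bar q),\qquad m(y)=b\big(S(y)-S(\bar q)\big),\qquad M(t)=\inf\{y:m(y)\ge t\}.$$
Then $Q(u)=M(W+bu)$.

Let $U_n$ be independent of the data, with the zero-bias law of $\zeta=-L_{\bar q}(Z)$. Its density is $E[\zeta\mathbf 1\{\zeta>u\}]/E\zeta^2$, which is bounded by $C$ and vanishes outside $[-\kappa,\kappa]$. For Lipschitz $f$, one has $E\zeta f(\zeta)=E\zeta^2\,Ef'(U_n)$.

The lemmas hold uniformly in the test function and in $u$ in bounded sets.

**Lemma 4.4.** *Under (A1)–(A4),*
$$E\Psi(u+U_n)=E\int g(M(t))\gamma(t)\,dt+O(\rho_n).$$

**Lemma 4.5.** *Under (A1)–(A4),*
$$E\int g(M(t))\gamma(t)\,dt-\int g(\bar q+\sigma_nt)\gamma(t)\,dt\longrightarrow0.$$
*Under (A5), this difference is $O(\rho_n)$.*

**Lemma 4.6.** *In cases (b) and (c) of Theorem 4.1, $E\Psi(U_n)-\Psi(0)\to0$. In cases (i) and (ii) of Theorem 4.2, this difference is $O(\rho_n)$.*

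*Proof of Theorems 4.1 and 4.2.* We have $\pm ES(\bar q\pm\delta)\ge c\lambda$, and $\operatorname{var}S(y)\le C\lambda$ by (A.2) below. Hence $P(Q(u)\notin J)\le C/\lambda$ for bounded $u$. The law $\mathcal N(\bar q,\sigma_n^2)$ satisfies the same bound. Lemmas 4.4 and 4.5 therefore give
$$d_{TV}\big((Q(u+U_n)-\bar q)/\sigma_n\big)\longrightarrow0.\tag{4.3}$$
Under (A5), the left side is $O(\rho_n)$, and (3.3) bounds $\rho_n$ by the right side of (4.1).

The assertions on $d_K$ follow from $Q(U_n-\kappa)\le\widehat q\le Q(U_n+\kappa)$. Those on $d_{TV}(T_n)$ follow from (4.3) with $u=0$ and Lemma 4.6.

It remains to treat $T_n^*$. Outside an event of probability $O(ph_2)$, the variable $-L_{\bar q}(Z_i)$ equals $\alpha K_i$ if $Y_i>\bar q$, and $-(1-\alpha)K_i$ otherwise. Moreover $F^{x'}(\bar q)\to\alpha$ uniformly on $B$. So the density of $U_n$ converges almost everywhere to
$$\int K_1\mathbf 1\{-(1-\alpha)K_1<u<\alpha K_1\}\Big/\int K_1^2,$$
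which is the density of $U$. By Scheffé's lemma, $U$ may replace $U_n$ in (4.3). □

*Remark 4.7.* The bias term of [1] is $C_n(x)=-EL_q(Z)/(pf_{X,Y}(x,q))$, so $\bar q-q=(1+o(1))C_n(x)$. If $\sqrt\lambda\,C_n(x)=O(1)$, as it is in [1], Theorem 4.1 therefore holds with the centring and scaling used there.

*Remark 4.8.* The hypotheses of [1, Theorem 4.1] imply (A1)–(A3). With their condition (3.5), they give $\varphi_n(t)\le Ct^{-\theta}$ with $\theta>2N$, and hence (A4). With their condition (3.6), we use (3.3) and
$$n^{\tilde\beta N}p^{\theta-2N}=\big(n^{\theta-N(1+2\tilde\beta)}p^{\theta+N}\big)^{-1/2}(np^3)^{(\theta-N)/2}.$$
Both factors tend to zero by their $H_7$ and $H_8$, when their Hölder exponent $b_1$ is at most one. With this proviso, their theorem is contained in the first assertion of Theorem 4.1(a). Their $H_3$, $H_9$ and (3.9) are not needed.

*Remark 4.9.* The first term of (4.1) is the classical order for a quantile of $\lambda$ independent observations [8]. We do not claim that the other two terms are optimal. For the unrandomized estimator with $h_2>0$, we leave open the case of singular $K_1$ under β-mixing and the case of smooth kernels under α-mixing.

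## 5. Application

Consider the prediction scheme of [1, Section 5]. A stationary real field $(Y_i)$ is predicted from $X_i=(Y_{i+v})_{v\in\mathcal V}$, where $\mathcal V$ consists of $d$ nonzero sites. When two vicinities overlap, $(X_i,X_j)$ has no density. Condition (A4) allows for this.

**Corollary 5.1.** *Let $(Y_i)$ satisfy (4.2) with $\varphi(t)=o(t^{-2N})$. Suppose that its joint densities at up to $2d$ distinct sites are uniformly bounded. Assume (A1)–(A3) at a fixed $x$, with $h_2=0$. Then an extension of the probability space carries standard normal variables $G_n$ such that*
$$P(\widehat q=\bar q+\sigma_nG_n)\longrightarrow1.$$

*Proof.* Two distinct translates of $\mathcal V$ cover at least $d+1$ sites, and each translate meets boundedly many others. Hence $\pi_n(r)\le C(ph_1+r^Np^2)$. Also $\varphi_n(t)\le C\varphi(t-C)$ for large $t$. So (A4) holds as in Section 3.2. Apply Theorem 4.1(b) and a maximal coupling. □

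The expectation of any uniformly bounded measurable function of the predictor can thus be computed asymptotically from the normal law, even if the function depends on $n$.

## Appendix

Fix $r$ for which the expression in (3.2) is at most $2\varepsilon_n$. Let $\omega$ be the multiset of the observations $Z_j$ with $X_j\in B$. Let $\omega^i$ be the part of $\omega$ that comes from sites with $\|j-i\|\ge r$. Then $P(\omega^i\ne\omega)\le Cr^Np\le C\varepsilon_n$.

The objects $S,Q,W,m,M$ are functions of $\omega$. We define them by the same formulas, with the same $b$ and $\bar q$, for every finite configuration. Adding a point $z$ increases $W$ and $m$ by
$$\xi(z)=-bL_{\bar q}(z),\qquad m_z(y)=b\big(L_y(z)-L_{\bar q}(z)\big),$$
respectively. Both are bounded by $\kappa b$, and $m_z$ is nondecreasing with $m_z(\bar q)=0$. The mean $\bar m=Em$ vanishes at $\bar q$, and $\bar m'=b\lambda\bar f\asymp\sqrt\lambda$ on $J$.

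A function is called *local* if it vanishes outside $B\times\mathbb R$. Adding a point outside this set leaves a configuration unchanged. We write $Z'$ for a copy of $Z$ independent of the data, and $\|w\|_{BV}$ for $\sup|w|$ plus the total variation of $w$.

For bounded variables, $|\operatorname{Cov}(\eta,\eta')|\le4\alpha(\sigma(\eta),\sigma(\eta'))\|\eta\|_\infty\|\eta'\|_\infty$. Splitting pairs of sites at distance $r$ gives, for local $\eta$,
$$\operatorname{var}\sum_i\eta(Z_i)\le nE\eta(Z)^2+C\lambda\varepsilon_n\|\eta\|_\infty^2.\tag{A.1}$$
In particular,
$$\operatorname{var}S(y)\le C\lambda,\qquad EW^2\le C,\qquad\operatorname{var}m(y)\le C(b|\bar m(y)|+\varepsilon_n)\le C.\tag{A.2}$$
For $0\le\ell\le\delta$, put $D(\ell)=\min\{m(\bar q+\ell),-m(\bar q-\ell)\}$. Chebyshev's inequality gives
$$P\big(D(\ell)<c\sqrt\lambda\,\ell\big)\le C/(\lambda\ell^2).\tag{A.3}$$

Two preliminary lemmas precede the proof of Lemma 4.4.

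**Lemma A.1.** *Let $\eta,\zeta$ be real $\mathcal A$-measurable variables with $|\eta|\le1$. Let $\Theta$ be a $\mathcal B$-measurable random function, monotone or continuous from one side, with $\|\Theta\|_{BV}\le1$. Let $(\eta',\zeta')$ be a copy of $(\eta,\zeta)$ independent of $\mathcal B$. Then, with $a=\alpha(\mathcal A,\mathcal B)$,*
$$|E\eta\Theta(\zeta)-E\eta'\Theta(\zeta')|\le Ca\log(e/a).$$

*Proof.* By the Jordan decomposition and integration over level sets, we may assume that $\eta\ge0$ and that $\Theta$ is the indicator of a random lower half-line. Adjoining an independent variable to $\mathcal A$ does not change $a$. So we may write $\zeta$ as a nondecreasing function of an $\mathcal A$-measurable variable $\upsilon$ that is uniform on $[0,1]$. Then $\Theta(\zeta)$ lies between $\mathbf 1\{\upsilon<\tau\}$ and $\mathbf 1\{\upsilon\le\tau\}$ for a $\mathcal B$-measurable $\tau$.

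Round $\tau$ down and up to multiples of $2^{-k}$. For the independent copy, the two resulting expectations differ by at most $2^{-k}$. For either rounded value, $[0,\tau)$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-l}$, $0\le l\le k$.

Let $s_I$ be independent fair signs. The intervals $I$ of a given length contribute
$$\sum_I\operatorname{Cov}\big(\eta\mathbf 1_I(\upsilon),\mathbf 1\{I\text{ is used}\}\big)=E_s\operatorname{Cov}\Big(\eta\sum_Is_I\mathbf 1_I(\upsilon),\sum_Is_I\mathbf 1\{I\text{ is used}\}\Big).$$
This is at most $4a$ in absolute value. The total error is thus at most $4(k+1)a+2^{-k}$. Optimizing in $k$ gives the result. □

Let $\eta$ be local with $|\eta|\le1$, and let $\Theta_\omega$ be as in the lemma. Applying it and then replacing $\omega^i$ by $\omega$, we obtain
$$E\big[\eta(Z_i)\Theta_{\omega^i}(\zeta(Z_i))\big]=E\big[\eta(Z')\Theta_\omega(\zeta(Z'))\big]+O(p\varepsilon_n).\tag{A.4}$$
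In the β-version, the definition of $\beta$ gives (A.4) for every measurable $\Theta$ bounded by one.

For $z=(x',y')$, put $\ell(z)=\min\{\delta,\tfrac12(|y'-\bar q|-h_2)_+\}$. A measurable family of functions $\psi_\omega:\mathbb R\to[-1,1]$ is called *stable* if, for all configurations $\omega$ and all $z$:

* **(S1)** $|\int(\psi_{\omega+z}-\psi_\omega)w|\le Cb\|w\|_{BV}$ for every integrable $w$;
* **(S2)** $\psi_{\omega+z}(t)=\psi_\omega(t)$ whenever $|t|<D_\omega(\ell(z))-1$.

**Lemma A.2.** *Under (A1)–(A4), every stable family satisfies, for bounded $u$,*
$$E\psi_\omega(W+bu+bU_n)=E\int\psi_\omega\gamma+O(\rho_n).$$

*Proof.* Put
$$f_\omega(w)=\int\psi_\omega(t)G(w,t)\,dt,\qquad G(w,t)=\frac{\gamma(t)}{\gamma(w)}\big(\mathbf 1\{t\le w\}-\Phi(w)\big).$$
This function solves Stein's equation
$$f_\omega'(w)-wf_\omega(w)=\psi_\omega(w)-\int\psi_\omega\gamma$$
almost everywhere. It satisfies $|f_\omega|\le\sqrt{2\pi}$ and $|f_\omega'|\le4$ [16, Lemma 2.4].

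The function $G(w,\cdot)$ is bounded by one and has at most three monotone pieces. For $|t|\ge s\ge\sqrt2|w|$, it is bounded by $e^{-s^2/4}$. Consequently, for $s\ge0$,
$$\big\|G(w,\cdot)\mathbf 1\{|\cdot|\ge s\}\big\|_{BV}\le C\min\Big\{1,\frac{1+w^2}{1+s^2}\Big\}.\tag{A.5}$$

Let $W_u=W+bu$ and $F(\omega)=f_\omega(W_u)$. Then
$$F(\omega+z)-F(\omega)=\big[f_\omega(W_u+\xi(z))-f_\omega(W_u)\big]+R_\omega(z),\tag{A.6}$$
where $R_\omega(z)=\int(\psi_{\omega+z}-\psi_\omega)(t)\,G(W_u+\xi(z),t)\,dt$. By (S2), (S1) and (A.5),
$$|R_\omega(z)|\le Cb\,\Theta_\omega(\ell(z)),\qquad\Theta_\omega(\ell)=\min\Big\{1,\frac{1+W^2}{1+D(\ell)^2}\Big\}.$$
In particular, adding any point changes $F$ by at most $Cb$.

Now write
$$EWF(\omega)=\sum_iE\,\xi(Z_i)\Big\{[F(\omega)-F(\omega^i+Z_i)]+F(\omega^i)+[F(\omega^i+Z_i)-F(\omega^i)]\Big\}.$$
The first term contributes at most $Cnb^2\pi_n(r)\le C\varepsilon_n$.

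For the second term, build $\omega^i$ from the empty configuration by adding the sites in order of decreasing distance from $i$. The increment of $F$ at site $j$ is bounded by $Cb$, and depends only on sites at distance at least $\|j-i\|$ from $i$. Since $E\xi(Z_i)=0$, this term contributes at most
$$Cnb^2\sum_{\|j\|\ge r}\varphi_n(\|j\|)\le C\varepsilon_n.$$

For the third term we use (A.6). The function $\Theta_\omega$ is monotone, and (A.2) and (A.3) give $E\Theta_\omega(\ell)\le C/(1+\lambda\ell^2)$. By (A.4), the remainders contribute at most
$$Cnb^2\Big(E\frac{\mathbf 1_B(X)}{1+\lambda\ell(Z)^2}+p\varepsilon_n\Big)\le C\rho_n.$$
The function $s\mapsto s[f_\omega(W_u+s)-f_\omega(W_u)]$ has $BV$ norm at most $Cb^2$ on $[-\kappa b,\kappa b]$. So (A.4) and the zero-bias identity give
$$EWF(\omega)=nE\,\xi(Z')\big[f_\omega(W_u+\xi(Z'))-f_\omega(W_u)\big]+O(\rho_n)=Ef_\omega'(W_u+bU_n)+O(\rho_n).$$

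Finally,
$$|(W_u+bU_n)f_\omega(W_u+bU_n)-WF(\omega)|\le Cb(1+|W|).$$
Since $U_n$ has a density and is independent of $\omega$, Stein's equation holds almost surely at $W_u+bU_n$. Taking its expectation proves the lemma. □

*Proof of Lemma 4.4.* By Lemma A.2, it suffices to show that $\psi_\omega=g\circ M$ is stable. The function $m_z$ vanishes on $[\bar q-\ell(z),\bar q+\ell(z)]$. Adding $z$ therefore leaves $M(t)$ unchanged for $|t|<D(\ell(z))$. This gives (S2).

The image of $w(t)\,dt$ under $M$ gives mass $\int_{m(y)}^{m(y')}w$ to $(y,y']$. Hence
$$\int(\psi_{\omega+z}-\psi_\omega)w=\int g\,d\Xi,\qquad\Xi(y)=\int_0^{m_z(y)}w(m(y)+s)\,ds.$$
For $y<y'$,
$$|\Xi(y')-\Xi(y)|\le\|w\|_\infty\big(m_z(y')-m_z(y)\big)+\int_{-\kappa b}^{\kappa b}|w(m(y')+s)-w(m(y)+s)|\,ds.$$
Sum this over a partition and use the monotonicity of $m$. The variation of $\Xi$ is at most $2\kappa b\|w\|_{BV}$, which gives (S1). □

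*Proof of Lemma 4.5.* Put $\Delta=m-\bar m$ and $s(t)=\bar m(M(t))$. Integrals involving $s(t)$ are taken over $\{t:M(t)\in J\}$. Since $M$ maps Lebesgue measure to $dm$,
$$E\int g(M(t))\gamma(s(t))\,dt=\int g\,\gamma(\bar m)\,d\bar m.\tag{A.7}$$

*Step 1: the right side of (A.7).* Substitute $y=\bar q+\sigma_nt$ and put $\mu(t)=\bar m(y)$. Then $\mu(0)=0$ and $\mu'(t)=\bar f(y)/\bar f(\bar q)$. This derivative lies in $[c,C]$ for $y\in J$, and tends to one for each fixed $t$. By dominated convergence, the right side of (A.7) equals $\int g(\bar q+\sigma_nt)\gamma(t)\,dt+o(1)$.

Under (A5), $|\mu'(t)-1|\le Cb|t|$. Then $|\gamma(\mu)\mu'-\gamma(t)|\le Cb(1+|t|^3)\gamma(ct)$, and the error is $O(b)$.

*Step 2: replacing $\gamma(s(t))$ by $\gamma(t)$.* Let $v_1(a)=|a|$ and $v_2(a)=\min(|a|,a^2)$. Taylor's formula gives
$$|\gamma(t)-\gamma(s)|\le Ce^{-|s|}v_1(t-s)+\gamma(t)\mathbf 1\{|t-s|>1\},\tag{A.8}$$
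$$|\gamma(t)-\gamma(s)-\gamma'(s)(t-s)|\le Ce^{-|s|}v_2(t-s)+\gamma(t)\mathbf 1\{|t-s|>1\}.\tag{A.9}$$
By (A.2), $E\Delta(y)^2\le C\rho_n(1+|\bar m(y)|)$.

If $|t|\le c\sqrt\lambda$ and $|t-s(t)|>1$, then $|\Delta|\ge1$ at one of the two points $\bar m^{-1}(t\pm1)$. By Chebyshev's inequality, the indicator terms therefore contribute $O(\rho_n)$.

Next let $v=v_1$ or $v_2$, and let $(y_0,y_1]\subset J$. Integrate the exact form $v(t-s)(dt-ds)$ along the monotone curve $(s,t)=(\bar m(y),m(y))$, with its jumps filled in. This yields
$$\int_{m(y_0)}^{m(y_1)}v(t-s(t))\,dt=\int_{y_0}^{y_1}v(\Delta)\,d\bar m+\int_{\Delta(y_0)}^{\Delta(y_1)}v(a)\,da.$$
The last term is at most $\Delta(y_0)^2+\Delta(y_1)^2$. Apply the identity on the pieces $J\cap\{k<\bar m\le k+1\}$ and sum with weights $e^{-|k|}$. We find that $E\int e^{-|s(t)|}v(t-s(t))\,dt$ is $O(\sqrt{\rho_n})$ for $v_1$ and $O(\rho_n)$ for $v_2$. Together with (A.8), this proves the first assertion.

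*Step 3: the linear term in (A.9), under (A5).* With $\chi=g\,\gamma'(\bar m)$, this term is
$$E\int\chi(M(t))(t-s(t))\,dt=E\Big[\int\chi\,d\frac{m^2}2-\int\chi\,\bar m\,dm\Big]=\frac12\int\chi\,d(\operatorname{var}m).$$
It suffices to show that $\operatorname{var}m$ has variation at most $Cbk$ on $J_k=J\cap\{|\bar m|\le k\}$, for $k\ge1$. The linear term is then $O(b)$.

The functions $nEm_Z^2$ and $n(Em_Z)^2$ are monotone on each side of $\bar q$, and are at most $Cbk$ on $J_k$. This handles the diagonal terms.

For $i\ne j$, put $c_{ij}(y)=\operatorname{Cov}(m_{Z_i}(y),m_{Z_j}(y))$. On $J_k$ we have $\int|m_z(y)|\,dz=bp|y-\bar q|\le Cb^2pk$. The same monotonicity and the bounded pair densities show that $c_{ij}$ has variation at most $Cb^2(bpk)^2$ there.

For a second bound, take a partition $(y_l)$ and put $a_{il}=m_{Z_i}(y_l)-m_{Z_i}(y_{l-1})$. The variation of $c_{ij}$ along this partition is
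$$\sum_l\pm\operatorname{Cov}(a_{il},m_{Z_j}(y_l))+\sum_l\pm\operatorname{Cov}(m_{Z_i}(y_{l-1}),a_{jl}).$$
Apply Lemma A.1 to the first sum, with $\eta=K_j/\kappa$, $\zeta=Y_j$ and
$$\Theta(y')=\kappa b\sum_l\pm a_{il}\big(H(y_l-y')-H(\bar q-y')\big),\qquad\|\Theta\|_{BV}\le Cb^2.$$
The second sum is symmetric. Since $\theta>2N$ absorbs the logarithm, the variation is at most $Cb^2\|i-j\|^{-2N}$. Altogether, the off-diagonal terms have variation at most
$$Cnb^2\sum_{j\ne0}\min\{(bpk)^2,\|j\|^{-2N}\}\le Cnb^3pk\le Cbk.\qquad\square$$

Lemma 4.6 requires two more lemmas. When $h_2=0$, $S$ is a step function, and we let $N_a$ be the number of its values in $[-a,a]$. On this interval, $g\circ Q$ is a left-continuous step function with at most $N_a$ jumps. If $K_1$ is bounded away from zero on $\{K_1>0\}$, then $N_a$ is bounded by a constant. In general it is tight.

**Lemma A.3.** *Under (A1)–(A4) with $h_2=0$, for fixed $a$ and all $A\ge1$,*
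$$\limsup_nP(N_a>A)\le CA^{-2/3}.$$

*Proof.* Let $\psi_\omega(t)$ indicate that $m$ has more than $A$ values within $b(a+\kappa)$ of $t$. Then $N_a>A$ implies $\psi_\omega(W+bU_n)=1$.

Add a point of kernel weight $k$ and response $y'>\bar q$, and put $t_0=m(y'-)$. The values of $m$ up to $t_0$ are unchanged. The larger values move by $bk$, and the value $t_0+bk$ may be created. Thus $\psi_{\omega+z}(t)=\psi_\omega(t)$ for $t<t_0-Cb$, and $\psi_{\omega+z}(t)=\psi_\omega(t-bk)$ for $t>t_0+Cb$. Also $t_0\ge D(\ell(z))$. The case $y'\le\bar q$ is symmetric. So the family is stable, and by Lemma A.2 it suffices to bound $E\int\psi_\omega\gamma$.

Take $\ell=A^{1/3}\lambda^{-1/2}$. By (A.3), $D(\ell)\ge cA^{1/3}$ except with probability $CA^{-2/3}$. Let $N'$ be the number of values of $m$ on $[\bar q-\ell,\bar q+\ell]$, so that $EN'\le1+C\lambda\ell$. When $D(\ell)\ge cA^{1/3}$, the integral of $\psi_\omega$ over $|t|<cA^{1/3}-1$ is at most $CbN'/A$. The remaining values of $t$ have normal mass at most $CA^{-2/3}$. Adding these bounds proves the lemma. □

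**Lemma A.4.** *Assume (A1)–(A4). Let $u$ be bounded, and let $\nu'\le C\nu$ be a probability measure. The two quantities*
$$\Psi(u)-\int\Psi(u+\alpha k)\,\nu'(dk),\qquad\Psi(u)-\int\Psi(u-(1-\alpha)k)\,\nu'(dk)\tag{A.10}$$
*tend to zero if $h_2=0$. They are $O(\rho_n)$ if, in addition, $K_1$ is bounded away from zero on $\{K_1>0\}$. In the β-version, they are $O(\rho_n)$ for any $h_2$. These statements are uniform in $g$.*

*Proof.* We treat the first quantity. For the second, use responses below $\bar q-3\delta$ instead. Define the bounded local function
$$\eta(x',y')=\frac{d\nu'}{d\nu}\Big(K_1\Big(\frac{x-x'}{h_1}\Big)\Big)\frac{\mathbf 1\{y'>\bar q+3\delta\}}{\int_{\bar q+3\delta}^\infty f_{X,Y}(x',y)\,dy},$$
set to zero where the kernel vanishes. Then $E[\eta(Z_i)f(K_i)]=p\int f\,d\nu'$ for bounded $f$. By (A.1),
$$\Psi(u)=\lambda^{-1}\sum_iE\big[\eta(Z_i)g(Q_\omega(u))\big]+O(\lambda^{-1/2}).$$
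Replacing $\omega$ by $\omega^i+Z_i$ in the $i$th term costs $O(\pi_n(r)/p)=O(\varepsilon_n)$ in total.

If $\eta(Z_i)>0$, then $L_y(Z_i)=-\alpha K_i$ for all $y$ in the closure of $J$. Since $g$ vanishes outside $J$,
$$g(Q_{\omega^i+Z_i}(u))=g(Q_{\omega^i}(u+\alpha K_i)).$$
In the β-version, (A.4) finishes the proof.

If $h_2=0$, take $a>|u|+\kappa$. Apply (A.4) to $k\mapsto g(Q(u+\alpha k))\mathbf 1\{N_a\le A\}$ on $[0,\kappa]$, and to the constant function $\mathbf 1\{N_a>A\}$. The total error is at most
$$C\big(\rho_n+A\varepsilon_n+P(N_a>A)\big).$$
Now use Lemma A.3, or the deterministic bound on $N_a$. □

*Proof of Lemma 4.6.* We distinguish three situations.

*Nonsingular kernels, with errors $O(\rho_n)$ in (A.10).* The measure $\nu$ dominates a multiple of Lebesgue measure on a bounded set $E$ of positive measure. For $|t|\le t_0$, with $t_0$ small and fixed, the set $E_t=E\cap(E-t)$ has at least half the measure of $E$.

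Apply Lemma A.4 at $u+\alpha t$ with the uniform law on $E_t$, and at $u$ with the uniform law on $E_t+t$. The two integrals coincide, so $\Psi(u+\alpha t)-\Psi(u)=O(\rho_n)$. A bounded number of such steps gives $\sup_{|u|\le\kappa}|\Psi(u)-\Psi(0)|=O(\rho_n)$. This settles (c), (ii) and the nonsingular part of (i).

*Constant kernels, $h_2=0$.* Let $n_\omega$ be the number of points of positive weight. Then $Q(u)$ depends on $u$ only through $\lceil\alpha n_\omega+u/\kappa\rceil$. Let $\tau(u)$ be the fractional part of $\alpha n_\omega+u/\kappa$. For a Borel set $A$, put
$$\Psi_A(u)=E\big[\mathbf 1_A(\tau(u))\,g(Q(u))\big].$$

Adding a point of positive weight changes $\tau(u)$ into $\tau(u+\alpha\kappa)=\tau(u-(1-\alpha)\kappa)$. The proof of Lemma A.4 therefore applies to $\Psi_A$. Indeed, $\nu'$ is a point mass, so (A.4) is needed only for constant $\Theta_\omega$. Combining the two shifts gives $\Psi_A(u+\kappa)=\Psi_A(u)+O(\rho_n)$, uniformly in $A$.

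For fixed $|u|\le\kappa$, we have $Q(u)=Q(j\kappa)$, where $j\in\{-1,0,1\}$ is a function of $\tau(0)$. Let $(A_j)$ be the corresponding partition of $[0,1)$. Since $\tau$ has period $\kappa$,
$$\Psi(u)=\sum_j\Psi_{A_j}(j\kappa)=\sum_j\Psi_{A_j}(0)+O(\rho_n)=\Psi(0)+O(\rho_n).$$
This completes (i).

*Arbitrary kernels, $h_2=0$.* Take any sequence of test functions, and write $\Psi_n$ for $\Psi$. On $[-a,a]$, the function $\Psi_n$ is within $P(N_a>A)$ of a function of variation at most $2A$. Apply Lemma A.3, Helly's theorem and a diagonal argument. Every subsequence then has a further subsequence along which $\Psi_n$ converges pointwise to some $\Psi_\infty$. This limit is a locally uniform limit of functions of bounded variation. It therefore has one-sided limits and at most countably many discontinuities.

By dominated convergence, both quantities in (A.10) vanish for $\Psi_\infty$, for every $u$ and every admissible $\nu'$. Hence, for each $u$,
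$$\Psi_\infty(u)=\Psi_\infty(u+\alpha k)=\Psi_\infty(u-(1-\alpha)k)\quad\text{for }\nu\text{-almost every }k.\tag{A.11}$$
We show that $\Psi_\infty$ is constant. Note that a function with one-sided limits and a dense group of periods is constant.

Suppose that $\nu$ has a nonatomic part. Averaging (A.11) over that part shows that $\Psi_\infty$ is continuous. Then $\alpha k$ is a period for every $k$ in the support of $\nu$. This support is uncountable, so the periods are dense.

Suppose that $\nu$ is purely atomic. For each atom $k$, both $\alpha k$ and $(1-\alpha)k$ are periods. The group they generate is either dense or equal to $c\mathbb Z$. In the latter case, $S$ almost surely takes its values in $c\mathbb Z$. Then $\Psi_n(u)=\Psi_n(c\lceil u/c\rceil)$, and periodicity again makes $\Psi_\infty$ constant.

The densities of the $U_n$ are uniformly bounded and carried by $[-\kappa,\kappa]$. Hence $E\Psi_n(U_n)-\Psi_n(0)\to0$ along the subsequence. This proves (b). □

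*Proof of Theorem 4.3.* We may assume $\varphi(t)\le e^{-t}$. We use two published facts.

* If the σ-fields $\mathcal A_k\vee\mathcal B_k$ are independent, the maximal correlation between $\bigvee\mathcal A_k$ and $\bigvee\mathcal B_k$ is the supremum of those between $\mathcal A_k$ and $\mathcal B_k$. This is due to Csáki and Fischer; see [17].
* The law of a convergent series of independent discrete variables is either absolutely continuous or carried by a Lebesgue null set [18].

The Fourier argument below follows an idea of Erdős [19].

*Step 1: fields of bits.* Let $\Lambda\subset\mathbb Z^N$ be finite with $|\Lambda|\ge3$, and put $\eta_\Lambda=\varphi(\operatorname{diam}\Lambda)$. Independently for each $a\in\mathbb Z^N$, choose signs $(w_{a,j})_{j\in\Lambda}$ uniformly among those with product one. Given the signs, choose independent bits $e_i\in\{0,1\}$ with
$$E[(-1)^{e_i}\mid w]=\frac{\eta_\Lambda}{|\Lambda|}\sum_{j\in\Lambda}w_{i-j,j}.$$
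Call this stationary field a layer of type $\Lambda$.

Each sign is used by one site only. A nonempty product of at most $|\Lambda|$ distinct signs has mean zero, unless it consists of all the signs with one index $a$. The bits are therefore fair and pairwise independent, and
$$E\prod_{i\in\Lambda}(-1)^{e_i}=(\eta_\Lambda/|\Lambda|)^{|\Lambda|}>0.\tag{A.12}$$

The bits on $E$ and on $E'$ are independent if $\operatorname{dist}(E,E')>\operatorname{diam}\Lambda$. In all cases, given the bits on $E'$, each configuration on $E$ has probability between $2^{-|E|}(1-\eta_\Lambda)^{|E|}$ and $2^{-|E|}(1+\eta_\Lambda)^{|E|}$. When $|E|\eta_\Lambda\le1/2$, the joint law thus has density $1+O(|E|\eta_\Lambda)$ with respect to the product law. By symmetry, and since it never exceeds one, the maximal correlation is at most $C\min(|E|,|E'|)\varphi(\operatorname{dist}(E,E'))$.

*Step 2: the field.* List the sets $\Lambda$ as $\Lambda_1,\Lambda_2,\dots$, each appearing infinitely often. Take independent layers $(e_{i,k})_i$, $k\ge1$. Layer $l^2$ has type $\Lambda_l$, and all other layers consist of independent fair bits. Put $Y_i=\sum_k2^{-k}e_{i,k}$. Let the $X_i$ be independent, uniform on $[0,1]^d$, and independent of the layers.

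The $Z_i$ are uniform and pairwise independent. The first fact gives (4.2), since $\alpha$ is bounded by the maximal correlation.

*Step 3: singular sums.* Fix $\Lambda$, and let $k=l^2$ with $\Lambda_l=\Lambda$. The characteristic function of $\sum_{i\in\Lambda}Y_i$ at $\pi2^k$ is
$$\prod_{s\ge0}E\exp\Big(\mathrm i\pi2^{-s}\sum_{i\in\Lambda}e_{i,k+s}\Big).$$
The factor $s=0$ is (A.12). The factors $1\le s\le2l$ have modulus $\cos(\pi2^{-s-1})^{|\Lambda|}$. The product of the remaining factors tends to one as $l\to\infty$.

Since $\prod_{s\ge1}\cos(\pi2^{-s-1})=2/\pi$, the characteristic function does not vanish at infinity. By the Riemann–Lebesgue lemma and the second fact, the law of $\sum_{i\in\Lambda}Y_i$ is carried by a null set.

*Step 4: the estimator.* Let $\widehat\Lambda$ be the set of observed sites with $K_i>0$ and $|Y_i-\widehat q|\le h_2$. For the uniform kernels, the equation $S(\widehat q)=0$ reads
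$$|\widehat\Lambda|\,\widehat q=\sum_{i\in\widehat\Lambda}Y_i+h_2\big(2\alpha n_1-2n_2-|\widehat\Lambda|\big),$$
with integers $0\le n_1,n_2\le n$. On $\{|\widehat\Lambda|\ge3\}$, the estimator therefore lies almost surely in a fixed finite union of null sets.

It remains to show that $P(|\widehat\Lambda|\ge3)\to1$. Theorem 4.1(a) gives $\widehat q-\bar q=O_P(\lambda^{-1/2})$. When $|\widehat q-\bar q|\le A\lambda^{-1/2}$, the interval $[\widehat q-h_2,\widehat q+h_2]$ contains one of at most $C(1+A\lambda^{-1/2}/h_2)$ fixed intervals of length $h_2$.

By pairwise independence and Chebyshev's inequality, each of these intervals holds fewer than three responses of positive weight with probability at most $C/(\lambda h_2)$. The union bound tends to zero because $\lambda^{3/2}h_2^2\to\infty$. Letting $A\to\infty$ gives $d_{TV}(T_n)\to1$. □
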